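# A SHORT PROOF OF THE CANDIDATE BOUND FOR PRIVACY-AWARE GRAPH-BASED SEMI-SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the privacy theorem of Güler, Avestimehr and Ortega. In their setting, data points have features in $\{0,\ldots,s\}$, and an adversary learns one distance, between $d_{min}$ and $d_{max}$, from its own point to a hidden point. The theorem bounds the number of candidates for the hidden point from below by $\sim(d_{min}/2)^n$, for an explicit exponent $n$. We prove it with a single injection, using no number theory beyond Lagrange's four-square theorem. The proof gives the explicit bound $V_n(d_{min}/2)^n$, where $V_n$ is the volume of the $n$-dimensional unit ball. For $n\ge2$, it also gives a bound with a larger exponent. The factor $V_n$ can be omitted when $n\le12$ or $d_{min}\ge3n^{2/3}$, but not in general.

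***Index Terms*—** Semi-supervised learning, privacy, sums of squares, prefix codes

## 1. INTRODUCTION

Data-owners with few labels can classify their data more accurately by linking their similarity graphs. Each link, however, discloses the distance between two private data points. Güler, Avestimehr and Ortega [1] measure the remaining privacy by counting the points that agree with the disclosed distances. Their main result [1, Theorem 1] bounds this count from below when the features are bounded integers and each point has at most one neighbor at any other client. The underlying problem is to count the integer points of a box that lie on a given sphere.

The approach of [1], which is the only earlier one we know of, starts from an asymptotic formula for the number of representations of an integer as a sum of $n$ squares [2]. It corrects that formula for signs, and then moves each representation into the box through a case analysis. Another possible starting point would be the explicit bounds for sums of squares in [3, 4]. The lower bounds obtained there by induction rest on Jacobi's formulas, however, and do not keep the coordinates in a box. Bounded coordinates are treated in [5, Proposition 3], but for a weighted sum over all radii, whereas the adversary knows the exact radius.

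In this paper, we prove the theorem without any estimate for the number of representations by squares. The key idea is to start from the integer points *inside a ball*, which are counted by volume, instead of those *on a sphere*. We encode each such point as a list of small integers, and then append entries until the list has exactly the required norm. Since the point can be read back from the list, distinct points give distinct candidates.

The ingredients have the following origins. Restricting displacements to at most $\lceil s/2\rceil$, and writing an integer as copies of $\lceil s/2\rceil^2$ plus four squares, are both ideas from [1]. The encoding is the quotient-and-remainder code of Golomb [6]. Comparing lattice points with volume goes back to Gauss (see [4, Section 3]). Choosing all but four coordinates freely is a standard device, used for example in [4, Lemma 2.5]. Our contribution is to combine these into one injection that replaces the asymptotic formula and the case analysis.

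**Notation.** Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $[k]=\{1,\ldots,k\}$. We write $V_k=\pi^{k/2}/\Gamma(k/2+1)$ for the volume of the unit ball in $\mathbb R^k$, with $V_0=1$.

## 2. THE INFERENCE PROBLEM

Data points lie in $\mathcal X^F$, where $\mathcal X=\{0,1,\ldots,s\}$ and $s,F\ge1$. In the framework of [1], an edge between two clients has length between $d_{min}>0$ and $d_{max}$, and a point has at most $\lambda$ neighbors at any other client. As in [1, Theorem 1], we take $\lambda=1$.

A hidden point with no edge to the adversary is unconstrained, so we consider a hidden point $\mathbf x\in\mathcal X^F$ with one such edge. The adversary knows its own endpoint $\mathbf a\in\mathcal X^F$ and the distance $d=\|\mathbf a-\mathbf x\|\in[d_{min},d_{max}]$. Note that $d^2$ is an integer. The privacy measure is the number of candidates,

$$C=\big|\{\mathbf b\in\mathcal X^F:\ \|\mathbf a-\mathbf b\|^2=d^2\}\big|. \tag{1}$$

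Define

$$h=\lceil s/2\rceil,\qquad n=\left\lfloor F\Big/\left(\frac{d_{max}^2}{h^2}+4\right)\right\rfloor. \tag{2}$$

Theorem 1 of [1] asserts that there are $\sim(d_{min}/2)^n$ candidates. Its proof and its use in [1, Section 4] make clear that this is a lower bound. The symbol $\sim$ is introduced there for large distances, and it suppresses a factor that depends on $n$. We prove the bound in both resulting senses: for all distances with an explicit factor depending only on $n$ (Theorem 1), and for large distances with factor $1$ (Corollary 1).

## 3. PRIVACY ANALYSIS

We use one classical fact, which [1] also uses. It supplies a single representation and plays no part in the counting.

**Lemma 1.** *(Lagrange [7]) Every non-negative integer is the sum of the squares of four non-negative integers.*

The main theorem is as follows.

**Theorem 1.** *In the setting of Section 2 (features in $\{0,\ldots,s\}$ and $\lambda=1$),*

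$$C\ \ge\ V_k\,(d_{min}/2)^k \tag{3}$$

*for $k=n$. The same bound holds for every integer $k$ with*

$$1\le k\le F-d_{max}^2/h^2-3. \tag{4}$$

**Remark 1.** If $n\ge1$, then (2) gives $F\ge d_{max}^2/h^2+4n$. Hence (4) holds for all $k\in[4n-3]$, and in particular for $k=n$. For $n\ge2$, the exponent $4n-3$ is larger than the one stated in [1].

*Proof.* The bound for $k=n=0$ holds because $\mathbf x$ is a candidate. By Remark 1, it remains to treat $k$ satisfying (4). Let $\mathcal T$ be the set of vectors $\mathbf t\in\mathbb Z_{\ge0}^k$ with $\|\mathbf t\|<d$. Rounding coordinates down shows that the unit cubes $\mathbf t+[0,1)^k$, for $\mathbf t\in\mathcal T$, cover the non-negative orthant of the open ball of radius $d$. Therefore $|\mathcal T|\ge V_k(d/2)^k$. Since $d\ge d_{min}$, it suffices to assign a different candidate to each $\mathbf t\in\mathcal T$.

*(Encode)* For each $i\in[k]$, write $t_i=q_ih+r_i$ with $0\le r_i<h$, and replace $t_i$ by $q_i$ copies of $h$ followed by $r_i$. Splitting a number into non-negative parts cannot increase the sum of squares. The sum of squares of this list thus falls short of $d^2$ by a positive integer.

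*(Complete)* Write the shortfall as $qh^2+c$, with integers $q\ge0$ and $1\le c\le h^2$. Append $q$ copies of $h$, and then four non-negative integers whose squares sum to $c$. All entries now lie in $\{0,\ldots,h\}$, and their squares sum to $d^2$. The entries other than $r_1,\ldots,r_k$ and the last four all equal $h$, and their squares sum to at most $d^2-c<d^2$. So the length of the list is strictly less than

$$d^2/h^2+k+4\ \le\ F+1.$$

Pad the list with zeros at the end to obtain $\mathbf z\in\{0,\ldots,h\}^F$ with $\|\mathbf z\|=d$.

*(Translate)* For $j\in[F]$, let $b_j=a_j-z_j$ if $a_j\ge h$, and $b_j=a_j+z_j$ otherwise. Since $2h-1\le s$, we have $\mathbf b\in\mathcal X^F$, so $\mathbf b$ is a candidate.

Finally, $\mathbf b$ determines $\mathbf z$ through $z_j=|a_j-b_j|$. Cutting $\mathbf z$ after each of its first $k$ entries smaller than $h$, and summing each of the first $k$ pieces, returns $t_1,\ldots,t_k$. Hence $\mathbf t\mapsto\mathbf b$ is injective. □

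For example, let $h=3$, $F=12$, $d^2=60$ and $\mathbf t=(7,2)$. The encoded list is $(3,3,1,2)$, the shortfall is $37=4\cdot9+1$, and

$$\mathbf z=(\underbrace{3,3,1}_{t_1=7},\ \underbrace{2}_{t_2=2},\ \underbrace{3,3,3,3}_{q=4},\ \underbrace{1,0,0,0}_{c=1}).$$

**Remark 2.** Starting from a ball also repairs a step in [1]. For fixed $n\ge5$, the number of representations of an integer $D$ as a sum of $n$ squares has order $D^{n/2-1}$, as recorded in [1, Eq. (9)]. The subsequent argument uses $D^{n/2}$ instead [1, Eq. (10)]. With $D=d^2$, the representations therefore supply order $d^{n-2}$ starting points rather than $d^n$. For $n\le3$ they may supply none, for instance when $d^2\equiv7\pmod 8$. The proof above is unaffected by either issue.

The proof of the main theorem is now complete. The rest of this section examines when the factor $V_n$ can be omitted.

**Corollary 1.** *In the setting of Section 2, if $n\le12$ or $d_{min}\ge3n^{2/3}$, then $C\ge(d_{min}/2)^n$.*

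*Proof.* For $n\le12$, we have $V_n\ge1$. For the other case, the unit ball contains the cube $[-1/\sqrt k,1/\sqrt k]^k$, so (3) gives

$$C\ge\big(d_{min}/\sqrt k\big)^k\quad\text{for every } k \text{ satisfying (4)}. \tag{5}$$

Let $y=d_{min}/2$. Then $y^6\ge2n^4$, and so $y^{6(n-1)}\ge2^{n-1}n^{4n-4}\ge n^{4n-3}$. Taking $k=4n-3$ in (5) and using $\sqrt k\le2\sqrt n$,

$$C\ge\left(\frac{y}{\sqrt n}\right)^{4n-3}=y^n\left(\frac{y^{6(n-1)}}{n^{4n-3}}\right)^{1/2}\ge y^n. \qquad\square$$

The next result shows that the threshold $n^{2/3}$ has the right order, and that no positive absolute constant can replace $V_n$ in Theorem 1.

**Proposition 1.** *There is a sequence of instances with $n\to\infty$ and $d_{min}=n^{2/3}/2$ for which $C/(d_{min}/2)^n\to0$.*

*Proof.* For a positive even integer $m$, let $d=d_{min}=d_{max}=m^2/2$, $F=4m^3+1$ and $s=m^5$. Then $d^2/h^2=m^{-6}$, and (2) gives $n=m^3$. Take $\mathbf a=\mathbf 0$ and $\mathbf x=(d,0,\ldots,0)$. By the Cauchy–Schwarz inequality, every candidate is a non-negative integer vector with coordinate sum at most $d\sqrt F$. Using $\binom{u}{F}\le(eu/F)^F$,

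$$C\le\binom{F+\lfloor d\sqrt F\rfloor}{F}\le\Big(e\big(1+d/\sqrt F\big)\Big)^F\le\Big(e\big(1+\sqrt m/4\big)\Big)^{4n+1}.$$

Thus $C^{1/n}\le(1+o(1))\,e^4m^2/256$ as $m\to\infty$, while $d_{min}/2=m^2/4$. The claim follows because $e^4<64$. □

## 4. NUMERICAL EVALUATION

We evaluate the bounds for the MNIST parameters of [1], namely $F=784$, $s=255$ and $d_{max}=9s$. Here $h=128$ and $d_{max}^2/h^2\approx321.47$, so $n=2$. Corollary 1 therefore confirms the values reported in [1, Table 1] as lower bounds. Moreover, (4) allows $k=459$, and Table 1 shows the resulting bound (5).

**Table 1.** Lower bounds on the number of candidates.

| $d_{min}$ | $(d_{min}/2)^n$ with $n=2$ | Bound (5) with $k=459$ |
|---|---|---|
| $3s$ | $1.46\times10^5$ | $>10^{712}$ |
| $5s$ | $4.06\times10^5$ | $>10^{814}$ |
| $7s$ | $7.96\times10^5$ | $>10^{881}$ |

As in [1], these figures count all pixel vectors at the disclosed distance. They do not account for an adversary's prior knowledge of which images are plausible.

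## 5. CONCLUSION

We have proved the candidate bound of [1], for bounded integer features and one disclosed distance, by mapping the non-negative integer points of a ball injectively to candidates. The argument needs only division with remainder, a volume comparison and Lagrange's theorem. It gives an explicit constant, and a larger exponent whenever $n\ge2$.
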